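# A Short Proof of Posterior Contraction in the Kantorovich Metric for Finite Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract** This note concerns a theorem of Scricciolo on strongly identifiable mixtures with a bounded number of components: under a prior mass condition, the posterior law of the mixing distribution contracts in the Kantorovich metric at rate $n^{-1/4}$, apart from a slowly varying factor. We give a short and complete proof. Read as an interpolation property, strong identifiability produces finitely many bounded statistics whose means control the transport distance from the true mixing distribution. Chebyshev's and Hoeffding's inequalities do the rest. The argument needs no Lipschitz condition on the kernel and also covers the $L^2$-Wasserstein metric.

**Key words:** finite mixture, interpolation, Kantorovich metric, mixing distribution, posterior contraction, strong identifiability, Wasserstein metric

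## 1 Introduction

Recovering a mixing distribution is an inverse problem, since the data come from the mixture while the loss is measured on the latent space. To fix the setting, let $k(x\mid y)$ be a jointly measurable family of Lebesgue densities on $\mathbb R$, indexed by $y\in\mathcal Y\subseteq\mathbb R$, with distribution functions $F(x\mid y)$. Let $\mathcal G_N$ be the set of probability measures on $\mathcal Y$ supported on at most $N$ points. Each $G\in\mathcal G_N$ determines a law $P_G$, with distribution function $F_G$ and density

$$p_G(x):=\int_{\mathcal Y}k(x\mid y)\,dG(y).$$

The sample $X^{(n)}:=(X_1,\dots,X_n)$ consists of independent draws from $P_0:=P_{G_0}$, with density $p_0$, for a fixed unknown $G_0\in\mathcal G_N$.

Chen [2] introduced strong identifiability and derived the rate $n^{-1/4}$ from an inequality of the form

$$W_1^2(G,G_0)\lesssim\sup_x|F_G(x)-F_{G_0}(x)|.\tag{1}$$

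Ishwaran *et al.* [9] obtained a Bayesian counterpart for Dirichlet weights, and Nguyen [12] treated multivariate mixtures in the metric $W_2$. Scricciolo [15, Theorem 1] proved the result for every prior on $\mathcal G_N$ that gives enough mass to Kullback-Leibler neighborhoods of $P_0$. Her proof establishes contraction in the Kolmogorov metric by the Dvoretzky-Kiefer-Wolfowitz inequality and then quotes (1).

Most of the difficulty therefore lies in (1). Heinrich and Kahn [6] showed that Chen's original statement, which lets both measures vary, is false, while the version with $G_0$ fixed is true. For general kernels, the standard proof is by contradiction; see Ho and Nguyen [7], Do *et al.* [3] and, for a survey of such bounds, Nguyen and Wei [13]. One takes a sequence violating the bound, groups its atoms along a subsequence, expands the mixture around their limits and controls the remainders. One then shows that the normalized coefficients do not all vanish and passes to a limiting linear relation. A separate argument handles measures far from $G_0$.

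Direct proofs are available when the kernel has additional structure. For Gaussian or Poisson mixtures, one can construct interpolating polynomials and compare their integrals with the law of the data, as in Wu and Yang [17], Nguyen *et al.* [11] and Zhang and Volgushev [18]. In super-resolution, the same role is played by the dual certificates of Candès and Fernandez-Granda [1]. Closest to our construction are those of Eftekhari *et al.* [4], who use Chebyshev system assumptions to majorize a piecewise defined function on a whole interval.

We borrow the idea of a majorant from these works. Strong identifiability does not directly supply a majorant on all of $\mathcal Y$, but none is needed: *a measure with $N$ atoms sees a function at only $N$ points*. Near any $N$ points, a single interpolation yields a majorant that accounts for the errors in locations and in weights together. Compactness of $\mathcal Y^N$ then leaves finitely many majorants. This replaces the limiting argument described above and removes the need for an empirical process inequality. Apart from textbook facts, the only result we quote in the proof is Hoeffding's inequality.

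*Notation.* The following conventions are used below.

- We write $Qf$ for $\int f\,dQ$, also for signed $Q$. The empirical measure is $\mathbb P_n$, and $E_0^n$ is expectation under $P_0^n$.
- For $p\ge1$, $W_p^p(G,G')$ is the infimum of $\int|y-y'|^p\,d\gamma$ over all couplings $\gamma$ of $G$ and $G'$. The Kantorovich metric is $W_1$, and $W_1\le W_2$.
- For $\varepsilon>0$,
$$B_{\rm KL}(P_0;\varepsilon^2):=\Big\{G\in\mathcal G_N:\ P_0\log\frac{p_0}{p_G}\le\varepsilon^2,\ \ P_0\Big(\log\frac{p_0}{p_G}\Big)^2\le\varepsilon^2\Big\}.$$
- The $r$th derivative of $F(x\mid y)$ in $y$ is $F^{(r)}(x\mid y)$.

## 2 Main Results

We proceed in two parts. The first is deterministic and bounds the transport distance by finitely many differences of means. The second deduces posterior contraction. Both use the following conditions on the model.

- *a)* The set $\mathcal Y$ is compact.
- *b)* The kernel is *strongly identifiable* (Chen [2], Definition 2). That is, $F(x\mid\cdot)$ is twice differentiable for each $x$ and, for any distinct $y_1,\dots,y_m\in\mathcal Y$, the $3m$ functions $F^{(r)}(\cdot\mid y_j)$, with $r=0,1,2$ and $j=1,\dots,m$, are linearly independent.

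### *Control of the Transport Distance by Finitely Many Means*

**Lemma 1.** *Under a) and b), there are a constant $A>0$ and a finite set $\Phi$ of step functions from $\mathbb R$ to $[0,1]$, depending only on $k$, $\mathcal Y$, $N$ and $G_0$, such that*

$$W_2^2(G,G_0)\le A\max_{\phi\in\Phi}\,(P_G-P_0)\phi\qquad\text{for all }G\in\mathcal G_N.\tag{2}$$

*Proof.* Let $S$ be the support of $G_0$ and $D$ the diameter of $\mathcal Y$. Let $\tau(y)$ be the point of $S$ nearest to $y$, the smaller one in case of a tie. For $J\subseteq S$, put

$$f_J(y):=2|y-\tau(y)|^2+2D^2\,1_J(\tau(y)),\qquad y\in\mathcal Y,$$

so that $f_J\le4D^2$.

*Rounding.* Given $G$, let $\bar G$ be its image under $\tau$, and take $J:=\{s\in S:\bar G(\{s\})>G_0(\{s\})\}$. We can transport $G$ to $\bar G$ by $\tau$, and $\bar G$ to $G_0$ by moving only the excess mass $(\bar G-G_0)(J)$, over distances at most $D$. By the triangle inequality, and since $\tau$ fixes $S$,

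$$W_2^2(G,G_0)\le2\int|y-\tau(y)|^2\,dG(y)+2D^2(\bar G-G_0)(J)=(G-G_0)f_J.\tag{3}$$

*Interpolation.* To a finite sum $\phi=\sum_lc_l1_{(-\infty,x_l]}$ associate the function $h(y):=\sum_lc_lF(x_l\mid y)$, so that $P_G\phi=Gh$ for every $G$. The values of $h$, $h'$ and $h''$ at any distinct points $y_1,\dots,y_m$ can be prescribed at will. Indeed, the vectors $(F^{(r)}(x\mid y_j))_{r,j}$, $x\in\mathbb R$, span $\mathbb R^{3m}$, because by *b)* no nonzero vector is orthogonal to all of them.

For any $J\subseteq S$ and $\mathbf z=(z_1,\dots,z_N)\in\mathcal Y^N$, we may thus choose $\phi=\phi_{J,\mathbf z}$ so that

$$\big(h(s),h'(s),h''(s)\big)=\big(f_J(s),0,6\big)\ \text{ for }s\in S,\qquad h(z_i)=4D^2+1\ \text{ for }z_i\notin S.$$

Near $s\in S$ we have $f_J(y)=f_J(s)+2(y-s)^2$, whereas $h(y)=f_J(s)+3(y-s)^2+o((y-s)^2)$. Near $z_i\notin S$ we have $h>4D^2\ge f_J$ by continuity. Hence $h\ge f_J$ on a relatively open set $U_{J,\mathbf z}\subseteq\mathcal Y$ containing $z_1,\dots,z_N$. Since $h=f_J$ on $S$,

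$$(G-G_0)f_J\le(G-G_0)h=(P_G-P_0)\phi_{J,\mathbf z}\qquad\text{whenever }G(U_{J,\mathbf z})=1.\tag{4}$$

*Covering.* For each $J$, the open sets $(U_{J,\mathbf z})^N$, $\mathbf z\in\mathcal Y^N$, cover the compact space $\mathcal Y^N$. Select a finite subcover for each $J$, and let $\Phi$ consist of the corresponding functions $\phi_{J,\mathbf z}$. Now take $G\in\mathcal G_N$, with $J$ as in (3). Its atoms, listed with repetitions if necessary, form a point of one of the selected sets $(U_{J,\mathbf z})^N$. So (3) and (4) give (2) with $A=1$. To obtain values in $[0,1]$, take a common bound $b>0$ for the functions $|\phi|$, replace each $\phi$ by $(\phi+b)/(2b)$, and set $A:=2b$. $\square$

We make two observations on the lemma.

- Each $(P_G-P_0)\phi$ is a fixed linear combination of finitely many values of $F_G-F_{G_0}$. Thus (2) contains (1), on all of $\mathcal G_N$.
- The rounding bound (3) is standard; compare Manole and Ho [10, Lemma 14] and Nguyen *et al.* [11]. The formulation of inverse bounds through general classes of test functions is developed by Wei *et al.* [16]. The simplification offered here lies in the interpolation and covering steps.

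### *Posterior Contraction in the Kantorovich Metric*

Let $\Pi_n$ be a prior on $\mathcal G_N$, which may vary with $n$.

*Assumption A.* The sequence $\varepsilon_n:=(\log n/n)^{1/2}L_n$, with $L_n>0$, satisfies $n\varepsilon_n^2\to\infty$. For some constants $c,C>0$ and all large $n$,

$$\Pi_n\big(B_{\rm KL}(P_0;\varepsilon_n^2)\big)\ge c\exp(-Cn\varepsilon_n^2).\tag{5}$$

This is the prior mass condition of [15], where $L_n$ is constant or slowly varying and the divergence of $n\varepsilon_n^2$ is understood; see display (6) there. We shall not need slow variation.

**Theorem 1.** *Suppose that a), b) and Assumption A hold. There is a constant $K$, depending only on $k$, $\mathcal Y$, $N$ and $G_0$, such that, whenever $M_n\ge K(C+1/2)^{1/2}L_n$,*

$$\Pi_n\Big(n^{1/4}W_1(G,G_0)>\sqrt{M_n}\,(\log n)^{1/4}\ \Big|\ X^{(n)}\Big)\to0\quad\text{in }P_0^n\text{-probability}.\tag{6}$$

*The same holds with $W_2$ in place of $W_1$.*

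We shall use Hoeffding's inequality [8]: for a sample of size $n$ from any law $P$, a measurable $\phi$ with values in $[0,1]$, and $t>0$, one has $P^n\big((P-\mathbb P_n)\phi\ge t\big)\le e^{-2nt^2}$.

*Proof.* Take $A$ and $\Phi$ from Lemma 1, and put $K:=3A$ and $M:=3(C+1/2)^{1/2}>2$. For either metric, the event in (6) is contained in

$$H_n:=\{G\in\mathcal G_N:W_2^2(G,G_0)>AM\varepsilon_n\}.$$

With $R_n(G):=\prod_{i=1}^n(p_G/p_0)(X_i)$, Bayes' formula reads

$$\Pi_n(H_n\mid X^{(n)})=\frac{\int_{H_n}R_n\,d\Pi_n}{\int R_n\,d\Pi_n}.$$

Write $B_n:=B_{\rm KL}(P_0;\varepsilon_n^2)$ and $\ell_n(x):=\int\log(p_0/p_G)(x)\,\Pi_n(dG\mid B_n)$. By Fubini's theorem and Jensen's inequality, this integral converges absolutely $P_0$-almost everywhere (set $\ell_n:=0$ elsewhere), and $P_0\ell_n\le\varepsilon_n^2$, $P_0\ell_n^2\le\varepsilon_n^2$. By Chebyshev's inequality, the event

$$\Omega_n:=\Big\{\mathbb P_n\ell_n\le2\varepsilon_n^2,\ \ \max_{\phi\in\Phi}\,(\mathbb P_n-P_0)\phi\le\varepsilon_n\Big\}$$

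therefore satisfies $P_0^n(\Omega_n^c)\le(1+|\Phi|)/(n\varepsilon_n^2)$. Almost surely on $\Omega_n$, Jensen's inequality and (5) give

$$\int R_n\,d\Pi_n\ge\Pi_n(B_n)\exp(-n\mathbb P_n\ell_n)\ge c\exp\big(-(C+2)n\varepsilon_n^2\big).\tag{7}$$

For $G\in H_n$, Lemma 1 supplies $\phi\in\Phi$ with $(P_G-P_0)\phi>M\varepsilon_n$. On $\Omega_n$ we then have $(P_G-\mathbb P_n)\phi>(M-1)\varepsilon_n>M\varepsilon_n/2$. Hoeffding's inequality under $P_G$ yields

$$E_0^n\big[1_{\Omega_n}R_n(G)\big]\le P_G^n(\Omega_n)\le\exp(-M^2n\varepsilon_n^2/2).\tag{8}$$

Integrating (8) over $H_n$ and using (7), we obtain

$$E_0^n\,\Pi_n(H_n\mid X^{(n)})\le\frac{1+|\Phi|}{n\varepsilon_n^2}+\frac1c\exp\big(-(M^2/2-C-2)\,n\varepsilon_n^2\big).$$

Both terms tend to zero, since $M^2/2=9C/2+9/4>C+2$. Markov's inequality gives (6). $\square$

We close by comparing the theorem and its proof with the original.

- Theorem 1 contains Theorem 1 of [15]. Condition *c)* of that theorem, a uniform Lipschitz condition on the derivative of the kernel, is not used. Taylor's formula is applied only to one function $h$ at a time, so no uniformity in $x$ is required.

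- The separate treatment of numerator and denominator goes back to Schwartz [14] and is also the scheme of [15]. The derivation of (7) is that of Lemma 8.1 in Ghosal *et al.* [5]. What changes is the test, which now involves finitely many sample means.

- The threshold for $M_n$ is stated in [15] up to an unspecified constant. It must be read with $L_n$ outside the square root, as display (8) there requires, and with a constant depending on the model, as display (14) there requires. Neither feature can be avoided. Take the normal kernel with mean $y\in[-1,1]$ and variance $\sigma^2$, and let $G_0=\delta_0$ and $\varepsilon_n\to0$. Let $\Pi_n$ be the point mass at $G_n=(\delta_{-a_n}+\delta_{a_n})/2$, where $a_n=\sigma\sqrt{\varepsilon_n}$. Under $P_0$,
$$\log(p_0/p_{G_n})=\varepsilon_n/2-\log\cosh(\sqrt{\varepsilon_n}\,Z),$$
with $Z$ standard normal. The bounds $\max\{0,\,t^2/2-t^4/12\}\le\log\cosh t\le t^2/2$ show that this variable has mean at most $\varepsilon_n^2/4$ and second moment at most $\varepsilon_n^2$. Hence (5) holds for every $C>0$. Since $W_1^2(G_n,G_0)=\sigma^2\varepsilon_n$, conclusion (6) forces $M_n\ge\sigma^2L_n$ for all large $n$.
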